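# Root Cause Analysis of Simultaneous Failures from a CPDAG with Few Invariance Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A single root cause can be found with logarithmically many invariance tests when the causal graph is known, sparse and has one sink. In practice several mechanisms may fail together, and normal operation reveals only a completed partially directed acyclic graph (CPDAG). We show that logarithmic search survives both difficulties. We assume a correct CPDAG, no latent confounders, faithfulness and error-free tests.

Consider $n$ variables and at most $k$ root causes. Let $\omega$ be the size of the largest undirected clique and $\sigma$ the number of possible sinks, and let every variable have fewer than $\Delta$ possible parents. If a test may involve $q\ge 7\max(k,\omega)\Delta$ variables, our algorithm finds all root causes with
$$O\big(\sigma/q+k\log(2n/k)+k\omega^2 2^\omega\big)$$
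tests. The first two terms are necessary on every CPDAG, so the algorithm is optimal up to a constant factor, graph by graph, when $\omega$ is bounded. The first term disappears if only the root causes upstream of one alarm are required. We also prove that exponential dependence on $\min(k,\omega)$ is unavoidable, and we give a counterexample to the linear-test guarantee previously stated for this problem.

## 1 INTRODUCTION

When a large system fails, many metrics change although only a few components are at fault. Root Cause Analysis (RCA) has to tell those components apart from the ones that merely inherit the change. The causal approach models the failure as a soft intervention. It locates the targets with invariance tests, which compare a conditional distribution before and after the failure [Ikram et al., 2022]. Time and data are scarce during an outage, so the tests should be few and each should involve few variables.

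Ikram et al. [2025] asked how much a graph learned during normal operation helps. For one root cause and a known directed acyclic graph (DAG), they reduced RCA to Interactive Graph Search [Tao et al., 2019, Lu et al., 2023]. This gives $O(\log n+d\log_{1+d}n)$ marginal tests on a DAG with one sink and in-degree $d$. For several root causes and a CPDAG, they proposed the algorithm RCG, which examines every variable given its possible parents.

This leaves open whether logarithmic search is possible in the second, more realistic setting. There are three obstacles. An upstream root cause hides downstream ones from marginal tests. Conditioning can remove its influence, but may open colliders elsewhere. Finally, undirected edges do not say which way is upstream.

**Our contribution.** We overcome all three obstacles. Throughout, we assume a correct CPDAG, no latent confounders, faithfulness and error-free tests. With the parameters of the abstract, the results are as follows.

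1. We give an algorithm that reports every root cause upstream of a given alarm, and reports no other kind of node than root causes. It uses $O(k\log(2n/k)+k\omega^22^\omega)$ tests, each on at most $7\max(k,\omega)\Delta$ variables, and it need not know $k$ (Theorem 5.5). For bounded $\Delta$, $O(k\log(2n/k))$ single-variable conditional tests suffice (Corollary 5.6).
2. For bounded $\omega$ and tests on up to $q\ge7\max(k,\omega)\Delta$ variables, finding all root causes takes $\Theta(\sigma/q+k\log(2n/k))$ tests on every CPDAG. The formula continues to hold with any further knowledge of edge directions, up to the true DAG. In this regime, such knowledge saves more than a constant factor only by ruling out possible sinks (Corollary 6.2).
3. Every CPDAG requires $\Omega(m2^m)$ tests, where $m=\min(k,\omega)$. With no bound on $k$, we determine the deterministic optimum exactly (Theorem 6.3). Hence linearly many tests do not suffice in general. We also show that RCG can miss a root cause on three variables, contrary to Theorem 5.1 of Ikram et al. [2025].

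## 2 BACKGROUND

We collect the main definitions here. Appendix A states the standard facts that we use, and Appendix B discusses related work. Logarithms are to base 2.

**Causal Graphs.** Let $D$ be a DAG on a set $V$ of $n$ variables. We write $Pa$, $An$ and $De$ for parents, ancestors and descendants in $D$. Each node is its own ancestor and descendant. The *family* of $x$ is $Fa(x)=\{x\}\cup Pa(x)$.

**D-separation.** A path is *active* given $Z$ if none of its non-colliders is in $Z$ and all of its colliders are ancestors of $Z$. Two sets are *d-separated* by $Z$ if no active path joins them.

**CPDAGs and Chain Components.** The CPDAG $C$ of $D$ represents the DAGs with the same d-separations as $D$. Let $G$ be the graph of its undirected edges. Cliques always refer to $G$. We write $N(S)$ for the nodes outside $S$ that have a $G$-neighbor in $S$.

The connected components of $G$ are the *chain components*, and $\tau(x)$ is the one containing $x$. All nodes of a chain component $\tau$ have the same parents outside $\tau$. This set, $Pa(\tau)$, can be read from $C$. The unknown part of a family is the clique
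$$U(x)=Fa(x)\cap\tau(x),\qquad\text{so that}\qquad Fa(x)=U(x)\cup Pa(\tau(x)).$$

**Graph Parameters.** The *possible parents* of $x$ are $Pa(\tau(x))\cup N(x)$. Let $\Delta$ be one plus the largest number of possible parents of a node, and let $\omega$ be the largest size of a clique. Then $1\le\omega\le\Delta$ and $|Fa(x)|\le\Delta$.

## 3 PROBLEM FORMULATION

**Failure as Interventions.** A failure changes the mechanisms of an unknown set $R\subseteq V$ of *root causes*. We assume $|R|\le k$, where $1\le k\le n$, and we allow $R=\emptyset$. The graph $D_{aug}$ adds to $D$ an indicator $F$ of the failure period, with an edge $F\to r$ for each $r\in R$. As in Ikram et al. [2025], there are no latent confounders, and the normal and anomalous distributions are Markov and faithful to $D_{aug}$ [Jaber et al., 2020].

**Invariance Tests.** For disjoint $S,Z\subseteq V$, the test $(S\mid Z)$ is *positive* if the conditional distribution of $S$ given $Z$ has changed, and *negative* otherwise. Under our assumptions, it is negative exactly when $Z$ d-separates $F$ from $S$ in $D_{aug}$. Its *width* is $|S|+|Z|$. The tests of RCG have width up to $\Delta$. If $S$ and $Z$ overlap, $(S\mid Z)$ means $(S\setminus Z\mid Z)$, and a test of the empty set is negative.

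**Prior Knowledge.** The algorithm knows a nonempty set $\mathcal D$ of DAGs that all have CPDAG $C$, with $D\in\mathcal D$. The main case is the whole equivalence class. Smaller sets model background knowledge. Let $\sigma=\sigma(\mathcal D)$ be the number of *possible sinks*, the nodes that are sinks in some member of $\mathcal D$.

We write $T(\mathcal D,k,q)$ for the least worst-case number of tests of width at most $q$ with which an adaptive, possibly randomized algorithm outputs $R$. It must succeed with probability at least $2/3$ for every $D\in\mathcal D$ and every $R$ with $|R|\le k$.

## 4 RCA ALONG THE DIRECTED EDGES

In this section we show how to hide the root causes found so far and how to reach a chain component that contains a new one. All proofs are in Appendix C.

**Definition 4.1.** A set $Z\subseteq V$ is a *seal* if $Fa(r)\subseteq Z$ for every root cause $r\in An(Z)$. Root causes outside $An(Z)$ are *live*. A node is *hot* if it descends from a live root cause, and *cold* otherwise.

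The empty set is a seal. Given a seal, conditional tests behave like marginal tests in a system where only the live root causes have failed.

**Lemma 4.2.** *If $Z$ is a seal, then $(S\mid Z)$ is positive if and only if $S$ contains a hot node.*

Let $an(S)$ consist of $S$ and its ancestors along the directed edges of $C$. Unlike $An(S)$, this set is known to the algorithm. We maintain a set $W$ that contains all hot nodes, and put $w(S)=|an(S)\cap W|$. After a negative test $(S\mid Z)$ we may delete $an(S)$ from $W$. The next lemma supplies narrow tests of any desired weight.

**Lemma 4.3** (SPLIT)**.** *If $w(S)\ge\theta\ge1$, one can compute from $C$ and $W$ a set $S'\subseteq an(S)$ with $\theta\le w(S')<2\theta$ and $|S'|\le\max(|S|,\Delta)$.*

**Lemma 4.4** (DESCEND)**.** *Let $Z$ be a seal and let $S$ contain a hot node. With $O(\log(2w(S)))$ tests $(S'\mid Z)$, each having $|S'|\le\max(|S|,\Delta)$, one can find a hot node $v$ such that all of $Pa(\tau(v))$ is cold. Some live root cause in $\tau(v)$ is then an ancestor of $v$.*

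If $C$ is fully directed, then $v$ is a root cause, and adding its family to $Z$ gives a larger seal. In general the root cause may be far from $v$, in an unknown direction.

## 5 RCA WITH A PARTIAL GRAPH

We now search inside a chain component. We first examine what conditioning on possible parents really detects.

**Motivating Example.** Let $D$ be $X_1\to X_2\to X_3$ and let $R=\{X_1,X_3\}$. The CPDAG is undirected. All three marginals change, so marginal tests orient nothing. The test $(X_2\mid X_1,X_3)$ is positive because $F\to X_3\leftarrow X_2$ is active, yet $X_2$ is not a root cause. This contradicts Lemma C.4 of Ikram et al. [2025]. Appendix D gives distributions on which RCG itself returns the wrong pair.

What such tests detect is the set of *suspects*
$$M=\bigcup_{r\in R}U(r),\qquad |M|\le k\omega.$$
For a subset $P$ of a chain component $\tau$, put $Z_P=N(P)\cup Pa(\tau)$. Let $\partial P$ be the set of nodes of $P$ with a $G$-neighbor outside $P$.

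**Lemma 5.1.** *Let $P\subseteq\tau$.*

*(a) The test $(P\mid Z_P)$ is positive if and only if $P$ meets $M$. In particular, $P$ meets $M$ if $(\partial P\mid Z_P)$ is positive.*

*(b) If $(\partial P\mid Z_P)$ is negative, then every root cause $r$ with $U(r)\cap P\neq\emptyset$ satisfies $De(r)\cap\tau\subseteq P\setminus\partial P$.*

We call $(\partial P\mid Z_P)$ the *probe* of $P$. A negative probe does not clear $P$. It certifies that any root cause in $P$ has no descendant in the rest of $\tau$, whatever the orientation is. That is enough to build a seal.

**Preparing During Normal Operation.** Before the failure, we decompose each chain component into parts whose probes are narrow.

**Lemma 5.2.** *Each chain component $\tau$ has a rooted tree of nonempty subsets, called parts, with top part $\tau$ and the following properties.*

1. *Each part $P$ is the disjoint union of a possibly empty clique $K_P$, its core, and at most two child parts. No edge joins the two children.*
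2. *Every part satisfies $|N(P)|\le6\omega$.*
3. *Every grandchild of $P$ has at most $2|P|/3$ nodes.*

**Finding Suspects.** We keep a set $E$ of discovered suspects. To *open* a part $P$:

- Test $(K_P\mid Z_{K_P})$. If it is positive, test $(x\mid Z_{\{x\}})$ for each $x\in K_P$, and add the positive nodes to $E$.
- Probe each child of $P$, and recursively open those whose probe is positive.

No part is opened twice. A chain component is *visited* once its top part has been opened. The next two lemmas apply whenever no opening is in progress.

**Lemma 5.3.** *Let $\tau$ be visited, and let $O$ be the union of the cores of its opened parts. Then $E\cap\tau=O\cap M$. Every root cause $r\in\tau$ with a descendant or a $G$-neighbor in $O$ satisfies $U(r)\subseteq E$.*

**Confirming Root Causes.** It remains to separate root causes from their parents. Fix $x\in E$ with chain component $\tau$, and let $J_x=N(x)\cap E$. Call the connected components of $G[N(x)\setminus E]$ *pieces*. The *attachment* of a piece $Q$ is $att(Q)=N(Q)\cap J_x$.

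For each $B\subseteq J_x$ that is a clique (possibly empty) or the attachment of a piece, we perform the *confirmation tests*
$$\big(x\mid Pa(\tau)\cup B\big)\qquad\text{and}\qquad\Big(x\;\Big|\;Pa(\tau)\cup B\cup\bigcup_{att(Q)=B}Q\Big).$$
Pooling the pieces with equal attachments makes the bound on the number of these tests independent of $\Delta$.

**Lemma 5.4.** *A node $x\in E$ is a root cause if and only if all its confirmation tests are positive. Over all $x\in E$, there are at most $2k\omega^22^\omega$ confirmation tests.*

Algorithm 1 combines these steps. It takes a set $A$ of *alarms*, the variables whose changes are to be explained.

**Algorithm 1** Seal and Search

```
input   CPDAG C, alarms A, batch size s ≥ Δ
output  A set of root causes
 1: Z ← ∅;  E ← ∅;  W ← V;  j ← 1
 2: while A ∩ W ≠ ∅ do
 3:     S ← any min(s, |A ∩ W|) nodes of A ∩ W
 4:     if w(S) ≥ ⌈n/j⌉ then S ← SPLIT(S, ⌈n/j⌉)
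 5:     if (S | Z) is negative then W ← W \ an(S)
 6:     else
 7:         v ← DESCEND(S)
 8:         Open, from the top down, every unopened part containing v
 9:         Z ← Z ∪ Pa(τ(v)) ∪ E;  j ← j + 1
10: return the nodes of E whose confirmation tests are all positive
```

**Theorem 5.5.** *Under the assumptions of Section 3, Algorithm 1 returns a set $\hat R$ with*
$$R\cap An(A)\subseteq\hat R\subseteq R.$$
*It performs at most $\lceil|A|/s\rceil+O\big(k\log(2n/k)+k\omega^22^\omega\big)$ tests, each of width at most $\max(s+k\Delta,\,7\omega\Delta)$. The implied constant is absolute.*

Every node is an ancestor of a sink, so $\hat R=R$ when $A$ is the set of possible sinks. Joint tests can also be avoided.

**Corollary 5.6.** *The same output guarantee is achieved with $O\big(|A|+\omega\Delta k\log(2n/k)+k\omega^22^\omega\big)$ single-variable tests $(x\mid Z)$ of width at most $7\max(k,\omega)\Delta$. For one alarm and bounded $\Delta$, this is $O(k\log(2n/k))$.*

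## 6 OPTIMALITY

The following lower bounds hold for each graph individually.

**Theorem 6.1.** *For every $\mathcal D$, $k$ and $q$ as in Section 3,*
$$T(\mathcal D,k,q)\ \ge\ \max\Big(\frac{\sigma}{3q},\ \frac k5\log\frac{2n}k\Big).$$

**Corollary 6.2.** *If $q\ge7\max(k,\omega)\Delta$, then*
$$T(\mathcal D,k,q)=O\big(\sigma/q+k\log(2n/k)+k\omega^22^\omega\big)$$
*with an absolute constant. Hence, for such $q$ and with constants that depend only on $\omega$,*
$$T(\mathcal D,k,q)=\Theta\Big(\frac{\sigma}{q}+k\log\frac{2n}{k}\Big).$$

The remaining term is the cost of large undirected cliques. Wider tests cannot remove it.

**Theorem 6.3.** *Let $\mathcal D$ be the whole equivalence class of $C$.*

*(a) For every $q$, we have $T(\mathcal D,k,q)\ge m2^{m-1}/3$, where $m=\min(k,\omega)$.*

*(b) Let $\kappa(C)$ be the sum of the sizes of all cliques of $G$. If $k=n$ and $q\ge\Delta$, the best deterministic algorithm uses exactly $\kappa(C)$ tests in the worst case, and $T(\mathcal D,n,q)\ge\kappa(C)/3$.*

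For example, the complete CPDAG has $\kappa=n2^{n-1}$. The undirected CPDAG on $\{1,\dots,n\}$ that joins $i$ and $j$ when $0<|i-j|<\omega$ has $\kappa\ge n\omega2^\omega/8$ for $n\ge2\omega$. So, as a bound for all $k$ and $\omega$, the term $k\omega^22^\omega$ cannot be replaced by anything of smaller order than $k\omega2^\omega$.

## 7 CONCLUSION

Under the assumptions of Section 3, a CPDAG with bounded undirected cliques supports logarithmic search for several root causes, using tests of width $O(k\Delta)$. Apart from scanning the possible sinks, each root cause costs a constant times the number of bits needed to name it.

We have not determined the optimum for narrower tests. Our bounds also do not match in their dependence on $\omega$, particularly when $k$ is much smaller than $\omega$. Like Interactive Graph Search, the algorithm needs changes to remain detectable along long paths, and we make no finite-sample or empirical claim. Latent confounding is a natural next case.

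## A GRAPH FACTS

The *moral graph* of a DAG joins any two nodes that lie in a common family. A *v-structure* is a node together with two nonadjacent parents.

**Fact A.1** [Lauritzen et al., 1990]**.** $Z$ d-separates $F$ from $S$ if and only if $Z$ separates them in the moral graph of the subgraph induced by the ancestors of $\{F\}\cup S\cup Z$.

**Fact A.2** [Verma and Pearl, 1990, Andersson et al., 1997, Wienöbst et al., 2021]**.**

1. Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures.
2. A CPDAG has no partially directed cycle, and its chain components are chordal. If it contains $a\to b$ and $b-c$, it contains $a\to c$.
3. Its DAGs are exactly those obtained by orienting each chain component acyclically and without v-structures. Any clique can be placed first in its component, in any order.

In particular, a directed path of $D$ between two nodes of $\tau$ stays in $\tau$, and no node of $\tau$ is an ancestor of $Pa(\tau)$.

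**Fact A.3** [Gilbert et al., 1984]**.** A chordal graph with nonnegative node weights has a clique whose removal leaves components of at most half the total weight each. Grouping these components gives two sides, with no edge between them, of at most two thirds of the total weight each.

**Lemma A.4.** *Let $\tau$ be a chain component.*

*(a) Every $G$-connected set $Q\subseteq\tau$ has a node from which all of $Q$ is reachable by directed paths of $D$ inside $Q$.*

*(b) Let $u,y\in\tau$ with $y\notin De(u)$. If $y$ is adjacent to a node of $De(u)\cap\tau$, then $y\to u$.*

*Proof.* (a) Let $t$ be a source of $D[Q]$. A shortest path of $G[Q]$ starting at $t$ has no chord, so it has no collider. Its first edge points away from $t$, so it is directed.

(b) Let $y$ be adjacent to $z\in De(u)\cap\tau$. Since $y\notin De(u)$, the edge is $y\to z$. If $z\ne u$, let $z'$ precede $z$ on a directed path from $u$. Both $y$ and $z'$ are parents of $z$ in $\tau$, so they are adjacent. Repeat the argument with $z'$ until $u$ is reached. □

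## B RELATED WORK

**Root Cause Analysis.** With a known DAG, one can test each variable given its parents [Li et al., 2022]. Without a graph, RCD searches over conditioning sets [Ikram et al., 2022]. The closest work is Ikram et al. [2025], from which we take the model and the question. Their lower bound concerns single-variable marginal tests, so it does not conflict with our bound for joint tests.

Lee et al. [2026] use a CPDAG for Bayesian inference of root causes and prove statistical guarantees. Caetano et al. [2026] use partial ancestral graphs. We know of no published sublinear bound on the number of tests for several root causes and a CPDAG.

**Intervention Targets.** Varıcı et al. [2021] observe in linear models that including the intervened ancestors of a variable, with their parents, restores its invariance. Seals build on this observation. They also first find the targets together with their parents, and then separate the two. Enumerating possible parent sets from a CPDAG goes back to Maathuis et al. [2009].

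**Search and Separators.** Balancing ancestor counts is familiar from graph search and git bisect [Tao et al., 2019, Courtiel et al., 2024]. Testing groups of about $n/k$ items is due to Hwang [1972]. Choo et al. [2022] use clique separators to choose interventions. Splitting by boundary weight to keep boundaries small is a standard device [Frederickson, 1987].

**Lower Bounds.** Zhang et al. [2024] and Franquesa Monés et al. [2026] prove bounds exponential in the undirected clique size for testing and learning equivalence classes. Theorem 6.3 adapts their idea of hiding one missing edge in a clique. Here the missing edge leaves $F$.

## C THEOREMS AND PROOFS

### C.1 PROOFS FOR SECTION 4

*Proof of Lemma 4.2.* No node of $Z$ is hot, because live root causes are not ancestors of $Z$. For the same reason, a directed path from a live root cause $r$ to a node of $S$ avoids $Z$. Prefixing $F\to r$ gives an active path.

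Conversely, take an active path $F\to r\cdots x$ with $x\in S\setminus Z$. Suppose $r\in An(Z)$. Then $Fa(r)\subseteq Z$, so $r$ must be a collider. The next node is a parent of $r$, hence a non-collider in $Z$, and it blocks the path. So $r$ is live.

If the path had a collider, the first one would be a descendant of $r$ and an ancestor of $Z$, which is impossible. The path is therefore directed, and $x$ is hot. □

*Proof of Lemma 4.3.* The function $w$ is monotone and subadditive. Suppose a set has weight at least $\theta$ while each of its nodes has weight less than $\theta$. Then a minimal subset of weight at least $\theta$ has weight less than $2\theta$. If this applies to $S$, we are done.

Otherwise, choose $x\in an(S)$ with $w(x)\ge\theta$ such that each of its parents in $C$ has weight less than $\theta$. If the set of these parents has weight at least $\theta$, apply the same observation to it. If not, then $w(x)<\theta+1\le2\theta$, and we take $S'=\{x\}$. □

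*Proof of Lemma 4.4.* While $w(S)\ge3$, apply Lemma 4.3 with $\theta=w(S)/3$ and test $(S'\mid Z)$. If the test is positive, replace $S$ by $S'$. If it is negative, then $S'$ and all its ancestors are cold, and we delete $an(S')$ from $W$. In both cases $S$ still contains a hot node, and $w(S)$ falls to at most two thirds of its value.

When $w(S)\le2$, test the nodes of $an(S)\cap W$ individually. They include all hot nodes of $an(S)$. Choose a hot one $v$ with no hot parent in $C$.

The node $v$ has a live root cause as an ancestor. If that root cause were outside $\tau(v)$, its directed path to $v$ would pass through a hot node of $Pa(\tau(v))$. So it lies in $\tau(v)$. □

### C.2 PROOFS OF LEMMAS 5.1–5.4

*Proof of Lemma 5.1.* (a) Let $y\in P\cap U(r)$ for a root cause $r$. If $r\in P$, the path $F\to r$ is active. Otherwise $r\in N(P)$, and $F\to r\leftarrow y$ is active.

Conversely, suppose $P\cap M=\emptyset$. Consider the moral graph of Fact A.1 for $(P\mid Z_P)$, and let $y\in P$. Any child of $y$ in this ancestral set lies in $\tau$, by Fact A.2. So every family containing $y$ belongs to a node $c\in\tau$ with $y\in U(c)$.

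Such a $c$ is not a root cause, since $y\notin M$. Its family is $U(c)\cup Pa(\tau)$, which lies in $P\cup Z_P$ because $U(c)$ is a clique containing $y$. Thus all moral neighbors of $P$ lie in $P\cup Z_P$, and the test is negative.

(b) Let $y\in P\cap U(r)$. If $r\notin P$, then $y\in\partial P$ and $F\to r\leftarrow y$ makes the probe positive. So $r\in P$. If $r$ had a descendant in $\partial P$ or in $\tau\setminus P$, some directed path from $r$ would reach $\partial P$ while staying in $P$. This too would make the probe positive. □

*Proof of Lemma 5.2.* Give the top part depth 0. To split a part $P$, apply Fact A.3 to $G[\tau]$. Put unit weights on $P$ if its depth is even, and on $N(P)$ if its depth is odd. This gives a clique $K$ and sides $B_1,B_2$. Set $K_P=K\cap P$, and take as children the nonempty sets $P_i=B_i\cap P$. Property 1 holds.

Of any two consecutive splits, one has even depth. This gives property 3 and shows that the construction ends.

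Finally, $N(P_i)\subseteq K\cup(N(P)\cap B_i)$. A bound of $5\omega$ on $|N(P)|$ at an even depth therefore gives $6\omega$ at the next depth, and $\omega+\frac23\cdot6\omega=5\omega$ at the one after. Since $N(\tau)=\emptyset$, property 2 follows by induction. □

*Proof of Lemma 5.3.* The identity $E\cap\tau=O\cap M$ follows from Lemma 5.1(a). The set $\tau\setminus O$ is the union of the unopened children of opened parts, and each of these had a negative probe.

Suppose $U(r)\not\subseteq E$. Since $U(r)\subseteq M$, it meets one of these children, say $P$. By Lemma 5.1(b), $De(r)\cap\tau\subseteq P\setminus\partial P$. So $r$ has neither a descendant nor a $G$-neighbor in $O$. □

*Proof of Lemma 5.4.* If $x$ is a root cause, every test of $x$ is positive. Assume now that $x\notin R$. By a *root child* we mean a child of $x$ in $R\cap\tau$.

*Step 1: a sufficient condition.* We claim that $(x\mid Z)$ is negative whenever
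$$Pa(x)\subseteq Z\subseteq Pa(\tau)\cup N(x)\quad\text{and}\quad Z\cap De(r)=\emptyset\ \text{ for every root child } r.\tag{1}$$

Let $Y=De(x)\cap An(Z\cup\{x\})$. A node $y\in Y\setminus\{x\}$ is not an ancestor of $x$ or of $Pa(\tau)$, so it is an ancestor of some $z\in Z\cap N(x)$. Thus $y\in\tau$, and Lemma A.4(b) gives $x\to y$. By (1), $y$ is not a root cause. Hence $Y\subseteq\tau$ and $Y\cap R=\emptyset$.

The set $Y$ is closed under taking children within the ancestral set. So, in the moral graph of Fact A.1, every neighbor of $Y$ outside $Y$ is a parent of a node of $Y$. Such a parent is neither $F$ nor a descendant of $x$. It lies in $Pa(\tau)$ or in $\tau$, and in the second case it is a parent of $x$ by Lemma A.4(b). In both cases it lies in $Z$. This proves the claim.

*Step 2: some confirmation test satisfies (1).* If all parents of $x$ in $\tau$ belong to $J_x$, let $B$ be this clique of parents. The first test for $B$ conditions on exactly $Pa(x)$, and (1) holds.

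Otherwise, the parents of $x$ in $\tau\setminus E$ form a nonempty clique, so they lie in one piece $Q$. Its parents in $J_x$ lie in $B=att(Q)$. The conditioning set $Z$ of the second test for $B$ therefore contains $Pa(x)$.

Let $r$ be a root child. It is a $G$-neighbor of $x\in O$, so $U(r)\subseteq E$ by Lemma 5.3. Lemma A.4(b) then gives:
$$\text{a node of }\tau\setminus E\text{ that is adjacent to }De(r)\cap\tau\text{ lies in }De(r).\tag{2}$$
Hence each piece is contained in $De(r)$ or disjoint from it. The piece $Q$ contains a parent of $x$, so it is disjoint from $De(r)$. By (2), so is $B$.

Suppose a piece $Q'$ with attachment $B$ were contained in $De(r)$. Take a directed path from $r$ to $Q'$. Every node on it is a proper descendant of $x$ and has a descendant in $N(x)$. By Lemma A.4(b), the whole path lies in $N(x)$. It starts outside $Q'$, since $r\in E$. The node just before it first enters $Q'$ must lie in $J_x$, as otherwise it would belong to the same piece. That node is in $B\cap De(r)$, a contradiction.

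Since $Pa(\tau)$ also avoids $De(r)$, condition (1) holds.

*Step 3: counting.* Let $x\in E$ be arbitrary. We first show that at most $|J_x|$ pieces have an attachment that is not a clique.

Suppose no node of a piece $Q$ has a child in $J_x$. Let $t\in Q$ be given by Lemma A.4(a), and let $a\in att(Q)$. Then $a$ has a child $y\in Q$. Any parent $y'\in Q$ of $y$ is adjacent to $a$, so $a\to y'$. Following a directed path back to $t$ gives $a\to t$. Thus $att(Q)\subseteq U(t)$ is a clique.

So a piece whose attachment is not a clique contains a parent of some node of $J_x$. Each node of $J_x$ has parents in at most one piece, because its parents in $\tau$ form a clique. This proves the bound.

Let $c_x$ count the cliques in $J_x$, including the empty one. Then $x$ has at most $2(c_x+|J_x|)\le4c_x$ confirmation tests. The sum $\sum_{x\in E}c_x$ equals the sum of the sizes of all cliques in $E$. At most $2^{\omega-1}$ cliques have a given last node $y$ in $D$, since they lie in $U(y)$. As $|E|\le k\omega$, the total is at most $4\cdot k\omega\cdot2^{\omega-1}\cdot\omega=2k\omega^22^\omega$. □

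### C.3 PROOF OF THEOREM 5.5

*Correctness.* We show that the following hold each time line 2 is reached:

1. $Z$ is a seal, and $E\subseteq Z\subseteq\bigcup_{r\in R}Fa(r)$.
2. Every root cause that is not live belongs to $E$.
3. $W$ contains all hot nodes.

They hold initially, and a negative test in line 5 preserves them by Lemma 4.2. Call an execution of lines 7–9 a *round*, and let $\tau=\tau(v)$. By Lemma 4.4, $Pa(\tau)$ is cold and some live root cause $r_0\in\tau$ is an ancestor of $v$.

Line 9 adds only nodes of $Pa(\tau)\subseteq Fa(r_0)$ and of $E\cap\tau\subseteq M$. Let $r$ be a previously live root cause that is an ancestor of the new $Z$. It is not an ancestor of $Pa(\tau)$, which is cold. So $r$ lies in $\tau$ and has a descendant in $E\cap\tau\subseteq O$. Lemma 5.3 gives $U(r)\subseteq E$, and hence $Fa(r)\subseteq Z$. This proves 1 and 2.

Enlarging $Z$ can only shrink the hot set, so 3 also holds.

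After line 8 we have $v\in O$. By Lemma 5.3, $r_0\in E$, so $r_0$ is no longer live after the round. There are therefore at most $k$ rounds.

When the loop ends, every alarm is cold. So every root cause in $An(A)$ belongs to $E$. By Lemma 5.4, the output is $R\cap E$.

*Tests in lines 5 and 7.* We always have $j\le k+1$. A negative test that follows a split in line 4 deletes at least $n/(k+1)$ nodes from $W$, so there are at most $k+1$ such tests. Any other negative test in line 5 deletes $s$ alarms or all remaining alarms, so there are at most $\lceil|A|/s\rceil$ of those. At most $k$ tests in line 5 are positive.

Round $j$ starts with $w(S)<2\lceil n/j\rceil\le4n/j$. Since $k!\ge(k/e)^k$, all calls to DESCEND together use
$$O\Big(\sum_{j=1}^k\log\frac{8n}{j}\Big)=O\Big(k\log\frac{2n}k\Big)$$
tests.

*Tests in line 8.* An opened part either contains one of the at most $k$ nodes $v$ from line 7, or had a positive probe and so meets some $U(r)$. The parts meeting a fixed clique form one downward path, because no edge joins siblings. Hence at most $2k$ downward paths cover all opened parts. By Lemma 5.2(3), each path has $O(\log(2n/k))$ parts of size less than $n/k$.

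For the larger parts, fix $i\ge0$ and consider sizes in $\big[(3/2)^i\,n/k,\ (3/2)^{i+1}\,n/k\big)$. By Lemma 5.2(3), each node lies in at most two parts of such a size. All the trees together therefore have at most $2k(2/3)^i$ such parts. Summing over $i$ gives at most $6k$ parts of size at least $n/k$.

Thus $O(k\log(2n/k))$ parts are opened. Each costs one core test and at most two probes. Cores are disjoint, so at most $|M|\le k\omega$ of them test positive, and these cost at most $k\omega^2$ further tests. Lemma 5.4 bounds the cost of line 10.

*Width.* The tests in lines 5 and 7 have $|S|\le s$ and $|Z|\le k\Delta$. Every node of $\partial P$ is a neighbor of $N(P)$, so a probe has width at most $|N(P)|\Delta+|Pa(\tau)|\le7\omega\Delta$. Core tests have width at most $\omega\Delta$. All other tests have width at most $\Delta$. □

*Proof of Corollary 5.6.* Take $s=\Delta$. By the definition of d-separation, $(S\mid Z)$ is positive exactly when $(x\mid Z)$ is positive for some $x\in S$. Replace each test in lines 5 and 7 by at most $\Delta$ such tests, and each probe or core test by at most $6\omega\Delta$. The remaining tests already have a single tested variable. □

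### C.4 PROOFS FOR SECTION 6

We use a standard observation. Suppose two instances have different root causes, and an algorithm succeeds on each with probability at least $2/3$. When run on the first, it must perform a test on which the instances disagree with probability at least $1/3$. Indeed, with the same random bits, the two runs coincide until such a test occurs.

*Proof of Theorem 6.1.* Consider an algorithm that uses at most $T$ tests. If $R=\emptyset$, every test is negative. For a possible sink $x$, take $R=\{x\}$ and a DAG in $\mathcal D$ in which $x$ is a sink. A test that does not involve $x$ is still negative. So, when $R=\emptyset$, each possible sink is involved in some test with probability at least $1/3$. This gives $qT\ge\sigma/3$.

For the second bound, fix $D$ and let $L$ be the number of sets of size at most $k$. Then
$$L\ge\max\big((n/k)^k,2^k\big)\ge(2n/k)^{k/2}.$$
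For fixed random bits the algorithm has at most $2^T$ outputs. Averaging over $R$ gives $2^T\ge2L/3$. As $L\ge2$, we obtain $T\ge\frac25\log L\ge\frac k5\log(2n/k)$. □

*Proof of Corollary 6.2.* Apply Theorem 5.5 with $A$ the set of possible sinks and $s=\lfloor q/2\rfloor$. Then $s\ge\Delta$, and both $s+k\Delta$ and $7\omega\Delta$ are at most $q$. Since $\log(2n/k)\ge1$, the last term is absorbed for fixed $\omega$. Theorem 6.1 gives the lower bound. □

*Proof of Theorem 6.3.* (a) Let $K$ be a clique of size $m$ in a chain component $\tau$. Fix a DAG of the class in which $K$ comes first in $\tau$. Reordering $K$ while keeping all other edges gives another DAG of the class. With $R=K$, all these augmented graphs have the same skeleton and v-structures, so they give the same answers. Call this the base instance.

For each $x\in K$ and $B\subseteq K\setminus\{x\}$, form an alternative instance. Order $K$ with $B$ first and $x$ next, and set $R=K\setminus\{x\}$. There are $m2^{m-1}$ alternatives. By the observation above, it suffices to show that a test $(S\mid Z)$ distinguishes at most one of them from the base instance.

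Suppose the test distinguishes $(x,B)$, and work in the DAG of that alternative. Let $H$ be its moral graph on $An(S\cup Z)$, without $F$. Let $L$ be the set of nodes connected to $S$ in $H-Z$. By Fact A.1, the test is positive exactly when some root cause $r$ satisfies
$$r\in An(S\cup Z)\quad\text{and}\quad Fa(r)\cap L\ne\emptyset.$$
So $x$ has this property and no other node of $K$ does.

The set $Fa(x)=Pa(\tau)\cup B\cup\{x\}$ is complete in $H$, so $Fa(x)\setminus Z$ is a nonempty subset of $L$. There are two consequences.

- Each $u\in B$ is in $An(S\cup Z)$ and has $Fa(u)\subseteq Fa(x)$, so $Fa(u)\subseteq Z$. Thus $B\subseteq Z$. If $B\neq\emptyset$, then also $Pa(\tau)\subseteq Z$, and hence $x\notin Z$.
- Each $u\in K$ after $x$ has $Fa(u)\supseteq Fa(x)$, so $u\notin An(S\cup Z)$.

Let $K_0$ be the set of nodes of $K$ that have a directed path to $S\cup Z$, possibly of length zero, using no other node of $K$. This set depends on the test but not on the order of $K$. The two consequences give $K_0=B\cup\{x\}$.

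If $|K_0|=1$, its element is $x$. Otherwise $x$ is the only element of $K_0\setminus Z$. In both cases the test determines $(x,B)$.

(b) There are exactly $\kappa(C)$ pairs $(x,B)$ with $B$ a possibly empty clique in $N(x)$. Test $(x\mid Pa(\tau(x))\cup B)$ for each pair. All tests of a root cause are positive. Any other node is negative given its true parents. So $\kappa(C)$ tests suffice.

If $R=V$, every test with $S\ne\emptyset$ is positive. For a pair $(x,B)$, take $R=V\setminus\{x\}$ and a DAG with $U(x)=B\cup\{x\}$, which exists by Fact A.2. Consider a negative test with $S\neq\emptyset$ in this instance. It must have $S=\{x\}$. Every parent $p$ of $x$ is in $Z$, because of the path $F\to p\to x$. No child $c$ of $x$ is in $Z$, because of the path $F\to c\leftarrow x$. Hence $B=Z\cap N(x)$.

Each test therefore distinguishes at most one pair from $R=V$. A deterministic algorithm must distinguish them all, and a randomized one must distinguish each with probability at least $1/3$. □

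## D SAMPLE RUN OF RCG [Ikram et al., 2025]

RCG raises a threshold through the values $I(F;X)$, where $I$ denotes mutual information. At each threshold it orients undirected edges from the variables below the threshold to the others. It then ranks the variables by their conditional mutual information with $F$ given their possible parents. If a variable below the threshold is among the top $l$, it returns the top $l$ of the previous ranking.

Let $F$ be uniform on $\{0,1\}$, let $N_1,N_2,N_3$ be independent standard normal variables, and set
$$X_1=\varepsilon F+N_1,\qquad X_2=2X_1+N_2,\qquad X_3=X_2+F+N_3.$$
The CPDAG is $X_1-X_2-X_3$, and the root causes are $X_1$ and $X_3$. For small $\varepsilon>0$, every conditional mean changes except that of $X_2$ given $X_1$, as faithfulness requires.

A shift of $\delta$ standard deviations in a normal variable gives mutual information $(1+o(1))\delta^2/8$ nats with $F$ as $\delta\to0$. Also, $F$ is independent of $X_2$ given $X_1$. Hence, as $\varepsilon\to0$,
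$$I(F;X_1)\sim\frac{\varepsilon^2}8,\qquad I(F;X_2)\sim\frac{\varepsilon^2}{10},\qquad I(F;X_1\mid X_2)=I(F;X_1)-I(F;X_2)\sim\frac{\varepsilon^2}{40}.$$
The quantities $I(F;X_3)$, $I(F;X_3\mid X_2)$ and $I(F;X_2\mid X_1,X_3)$ have positive limits.

Run RCG with $l=2$ and exact values. The first threshold, $I(F;X_2)$, orients nothing, and the top two variables are $X_2$ and $X_3$.

The second threshold, $I(F;X_1)$, orients both edges away from $X_2$. Now $X_2$ scores about $\varepsilon^2/10$ and $X_1$ about $\varepsilon^2/40$. So $X_2$ is among the top two while below the threshold. RCG returns the previous answer $\{X_2,X_3\}$ and misses the root cause $X_1$.
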